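# Worst-Case Alignment Under Shifted Actuation: A $\sqrt{\log N}/t$ Law on Every Connected Bounded-Degree Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus networks with heterogeneous monotone actuators are known to align their velocities when the actuation ranges are compatible. This paper asks how fast alignment can be guaranteed when nothing more is known about the actuators. We consider $N$ agents on a connected, undirected, unweighted graph, with continuous non-decreasing actuators that admit a rigid common drift. Let $D$ be the initial distance to such a motion. On every graph of maximum degree $\Delta$, we construct linear actuators whose velocity spread at some time $t$ is at least a constant times $\sqrt{\log_\Delta N}\,D/t$. Conversely, the spread is always at most a constant times $\sqrt{\log N}\,D/t$, including for saturated, unilateral, and deadzone actuators. The optimal guarantee therefore has the same order on paths, grids, and bounded-degree expanders. Balanced trees show that the dependence of the lower bound on $\Delta$ is sharp. The upper bound fails for shifted sensing.

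## I. Introduction

Robots running a consensus protocol rarely move at the commanded velocity. Their actuators saturate, contain dead zones, and differ in gain and offset. Xu, Morella Violeta, and García de Marina [1] describe these imperfections by monotone *shift functions*. Their actuation theorem gives velocity alignment under a compatibility condition on the ranges, but gives no rate. Their rates require linear maps or uniform bounds on the sensing slopes. Since the imperfections are usually unknown, it is natural to seek the best rate that holds for all of them.

Three general tools give partial answers. The actuated network is a convex gradient flow, so the regularizing estimate of Brézis [2] applies. It yields a $1/t$ rate with a constant polynomial in $N$ (Remark 1). Estimates for nonexpansive maps give a $1/\sqrt t$ rate that depends on a Lipschitz constant [3], [4]. The estimate of Bénilan and Crandall [5] gives a $1/t$ rate, but requires homogeneous nonlinearities.

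The closest results concern linear dynamics. For simple random walk on an $N$-node graph, Norris, Peres, and Zhai [6] bound the probability of first hitting a node at step $t$ by $O(\log N/t)$. Adapting a tree of Peres and Sousi [7], they also obtain examples of order $\sqrt{\log N}/t$. Variance bounds for hitting times appear in [8], [9], and [9] shows that the order $\sqrt{\log N}/t$ can be exceeded in discrete time when degrees are unbounded. Our lower bound converts a concentrated hitting time into a large velocity, as in [6], but produces the concentration on an arbitrary prescribed graph. Our upper bound covers nonlinear dynamics, which no fixed Markov chain represents.

The contributions are the following. They concern connected graphs and continuous non-decreasing maps that admit a rigid common drift.

1) On every graph, suitable linear actuators force a factor of order $\sqrt{\log_\Delta N}$ in the $D/t$ rate.

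2) For all actuators, a factor of order $\sqrt{\log N}$ suffices. On trees, the square root of the diameter also suffices.

3) The two bounds match on every bounded-degree graph. Neither the degree dependence of the lower bound nor the exponent of $t$ can be improved.

4) For comparison, a classical ring example shows that shifted sensing can require a factor of order $N$.

The proofs use three further known devices. They are the quadratic relation between harmonic measure and capacity increments in Laplacian growth (see, e.g., [10]), two-point barriers for moduli of continuity [11], and exponential weights in the style of Agmon [12]. The main new step extracts from a nonlinear trajectory a static undirected graph of *pulses*, on which the actuation maps no longer appear.

Section II fixes notation and Section III states the problem. Sections IV and V treat actuation and sensing, and Section VI concludes. The appendices prove three auxiliary lemmas.

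## II. Notation

The agents are the nodes of a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge3$ nodes, $M$ edges, maximum degree $\Delta$, and diameter $d$. The neighbors of $i$ form the set $\mathcal N_i$, and the Laplacian is given by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. We write $\mathbf 1_N$ for the all-ones vector, $z^+=\max\{z,0\}$, and $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. For a random variable, $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

**Assumption 1.** $\mathcal G$ is simple, undirected, and connected. In particular, $\Delta\ge2$.

## III. Shifted Actuation and Paper's Objective

The shifted-actuation system of [1] is

$$\dot x_i=F_i\big(-(Lx)_i\big),\qquad i\in\mathcal V.\tag{1}$$

**Assumption 2.** *Monotone Shift Functions -* Each $F_i:\mathbb R\to\mathbb R$ is continuous and non-decreasing.

**Assumption 3.** *Coherent Motion -* The system has a solution of the form $x^\ast+y^\ast t\mathbf 1_N$. Any such $x^\ast$ is called a coherent configuration.

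By [1, Lemma 2], these assumptions hold under the hypotheses of the actuation theorem [1, Theorem 1]. They also cover the anchored networks of [1, Corollary 2]. The next lemma is the standard comparison argument, which [1] uses for sensing.

**Lemma 1.** *Comparison -* Under Assumption 2, if $x$ and $\hat x$ solve (1), then $\max_i(x_i-\hat x_i)$ is non-increasing and $\min_i(x_i-\hat x_i)$ is non-decreasing.

*Proof:* At any index attaining the maximum, $(Lx)_i\ge(L\hat x)_i$, so the derivative of $x_i-\hat x_i$ is non-positive. Hence so is the upper Dini derivative of the maximum. Exchanging the two solutions gives the second claim. $\square$

Consequently, solutions are unique and exist for all $t\ge0$, and $y^\ast$ is unique. Define the velocity spread and the initial distance by

$$S(t):=\operatorname{osc}(\dot x(t)),\qquad D:=\inf_{x^\ast\text{ coherent}}\operatorname{osc}\big(x(0)-x^\ast\big).$$

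Our objective is the *alignment constant* $C(\mathcal G)$. This is the smallest number such that

$$S(t)\le C(\mathcal G)\,\frac Dt\tag{2}$$

for all $t>0$, all initial states, and all actuators satisfying Assumptions 2 and 3.

**Remark 1.** *Energy Bound -* The variable $\eta=Lx$ follows the gradient flow of the convex potential of [1], in the metric on $\operatorname{im}(L)$ defined by the pseudoinverse of $L$. The estimate of [2] then gives $\dot x^\top L\dot x\le MD^2/t^2$. Since $S^2\le d\,\dot x^\top L\dot x$, it follows that $C(\mathcal G)\le\sqrt{Md}$. This bound is not used below.

## IV. Alignment Speed Under Shifted Actuation

### A. Slow actuators on every graph

The construction needs a superharmonic function that falls through many scales, none of them abruptly.

**Lemma 2.** *Multiscale Potential -* Under Assumption 1, there is $g\in\mathbb R^N$ with $\max_ig_i\ge N^{1/3}/\Delta$ such that $W:=\{i:g_i>1\}$ is not all of $\mathcal V$, and every $i\in W$ satisfies

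$$(Lg)_i\ge0,\qquad g_j\ge g_i/\Delta\quad\text{for all }j\in\mathcal N_i.$$

For the proof, see Appendix A.

**Theorem 1.** *Lower Bound on Every Graph -* Under Assumption 1, there are linear actuators $F_i(u)=a_iu$ with $a_i>0$, an initial state with $D>0$, and a time $t>0$ such that

$$S(t)\ge\frac{\sqrt{\log_\Delta N}}{70}\,\frac Dt.$$

*Proof:* For positive linear gains, summing $y^\ast/a_i=-(Lx^\ast)_i$ over $i$ gives $y^\ast=0$. The coherent configurations are therefore the consensus states, and $D=\operatorname{osc}(x(0))$. Put $\nu:=\log_\Delta N$.

(Small $\nu$) Suppose $\nu<576$. Take $a_i=1$, and let $x(0)$ be an eigenvector of $L$ with eigenvalue $\lambda>0$. At $t=1/\lambda$ we have $tS(t)/D=1/e>24/70$, as required.

(A potential with controlled increments) Now suppose $\nu\ge576$. Take $g$ and $W$ from Lemma 2, and let the node $o$ maximize $g$. Set $m_i:=\ln g_i$ on $W$ and its neighbors, and $m_i:=0$ elsewhere. Put $\chi:=2+\ln\Delta\le4\ln\Delta$. Then

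$$n:=\frac{m_o}{\chi}\ge\frac{\nu-3}{12}\ge\frac{\nu}{16}\ge36.$$

Fix $i\in W$ and write $z_j=m_j-m_i$ for $j\in\mathcal N_i$. Lemma 2 gives $z_j\ge-\ln\Delta$ and $\sum_j(e^{z_j}-1)\le0$.

For $z\ge-\ln\Delta$ we have $e^z-1-z\ge z^2/\chi$. This is clear for $z\ge0$. For $z=-y<0$, the elementary inequality $(2+y)e^{-y}\ge2-y$ gives $e^{-y}-1+y\ge y^2/(2+y)$. Therefore

$$(Lm)_i\ge\sum_{j\in\mathcal N_i}(e^{z_j}-1-z_j)\ge\frac1\chi\sum_{j\in\mathcal N_i}(m_j-m_i)^2.\tag{3}$$

(A concentrated exit time) Let $Z$ be the continuous-time random walk with generator $-L$, started at $o$. Let $\zeta$ be its exit time from $W$, which has an exponential tail. For $\varepsilon\ge0$, define

$$\Theta_\varepsilon:=\int_0^\zeta\big[(Lm)_{Z_s}+\varepsilon\big]\,\mathrm ds.$$

The process $m_{Z_t}-m_o+\int_0^t(Lm)_{Z_s}\,\mathrm ds$ is a martingale. While $Z=i$, its predictable quadratic variation grows at rate $\sum_{j\in\mathcal N_i}(m_j-m_i)^2$. Its value at time $\zeta$ is $Y=m_{Z_\zeta}-m_o+\Theta_0$, and $-\chi\le m_{Z_\zeta}\le0$.

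Optional stopping gives $\mathbb E\Theta_0\le\chi(n+1)$. Together with (3), it also gives $\mathbb EY^2\le\chi\,\mathbb E\Theta_0\le\chi^2(n+1)$. Thus

$$\|\Theta_0-\chi n\|_2\le\chi\big(\sqrt{n+1}+1\big)<\tfrac32\chi\sqrt n.$$

Fix $\varepsilon>0$ so small that $\|\Theta_\varepsilon-\chi n\|_2\le\frac32\chi\sqrt n$. Chebyshev's inequality yields

$$\mathbb P\big(|\Theta_\varepsilon-\chi n|\le3\chi\sqrt n\big)\ge\tfrac34.\tag{4}$$

(The actuators) Set $a_i:=1/((Lm)_i+\varepsilon)$ on $W$ and, provisionally, $a_i:=0$ elsewhere. Let $x(0)$ be the indicator vector of $W$. The chain with generator $-\operatorname{diag}(a_i)L$ is a time change of $Z$ that stops on leaving $W$, and its exit time is $\Theta_\varepsilon$. Hence $x_o(t)=\mathbb P(\Theta_\varepsilon>t)$.

By (4) and the mean value theorem, there is a time $t\ge\chi(n-3\sqrt n)\ge\chi n/2$ with $|\dot x_o(t)|\ge1/(8\chi\sqrt n)$. The agents outside $W$ are at rest, so

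$$tS(t)\ge\sqrt n/16\ge\sqrt\nu/64.$$

Finally, replace the zero gains by sufficiently small positive numbers. Then $D=1$, and $tS(t)\ge\sqrt\nu/70$ by continuity. $\square$

### B. A bound for all monotone actuators

The upper bound is proved by contradiction. The first lemma turns a velocity that is too large into a long time window in which the largest displacements barely decay.

**Lemma 3.** *Persistent Displacements -* Let Assumptions 1–3 hold and let $T\ge40$. Suppose that $|\dot x_i(t)-y^\ast|>800\,TD/t$ for some solution, agent, and time. Then there are $C^1$ functions $\alpha,\beta:[-T,T]\to\mathbb R^N$ with the following properties.

- **(P1)** $\beta_i(t)-\alpha_i(s)\le-(t-s)^2$ for every $i$, whenever $|t-s|\le20$.
- **(P2)** For every $s$, some agent $i$ satisfies $\beta_i(s)-\alpha_i(s)\ge-1$.
- **(P3)** For all but countably many $\lambda$, the equalities $\dot\alpha_i(s)=\dot\beta_i(t)=\lambda$ imply $(L\alpha(s))_i=(L\beta(t))_i$.

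A *pulse* is an episode in which one agent comes close to equality in (P1). The second lemma assigns each pulse a height $U_p$ and a time $\sigma_p$. It shows that time differences between adjacent pulses make the height strictly subharmonic.

**Lemma 4.** *Pulse Graph -* Suppose (P1)–(P3) hold with $T\ge40$. Then there is a finite undirected graph whose vertices, called pulses, are each owned by one agent and carry real numbers $U_p\le3$ and $\sigma_p$, with the following properties.

(a) Each agent owns at most $T$ pulses. Adjacent pulses $p\sim q$ have neighboring owners and satisfy $|\sigma_p-\sigma_q|\le19$. The neighbors of a pulse have distinct owners.

(b) Some pulse $p_0$ has $U_{p_0}\ge1$ and $\sigma_{p_0}=0$.

(c) Let $n_p$ count the neighbors of the owner of $p$ that own no pulse adjacent to $p$. If $|\sigma_p|\le T-40$, then

$$\sum_{q\sim p}\Big[U_q-U_p-\frac{(\sigma_q-\sigma_p)^2}{40}\Big]\ge n_pU_p.\tag{5}$$

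(d) If $|\sigma_p|\le T-40$, then some agent owns no pulse $q$ with $|\sigma_q-\sigma_p|\le1$.

For the proofs, see Appendices B and C.

**Theorem 2.** *Actuator-Independent Rate -* Under Assumptions 1–3, every solution of (1) satisfies

$$\max_i|\dot x_i(t)-y^\ast|\le800\,T\,\frac Dt,\qquad t>0,$$

with $T=170\sqrt{\ln N}$. If $\mathcal G$ is a tree, the bound also holds with $T=50\sqrt d$.

*Proof:* Suppose the bound fails, and take the pulse graph given by Lemmas 3 and 4. We show that all agents own almost simultaneous pulses, contradicting (d).

(Exponential weights) Let $T=170\sqrt{\ln N}$ and $K:=40\ln N$. Define

$$z_p:=KU_p-\sqrt{\ln N}\,|\sigma_p|,\qquad f_p:=\exp(z_p^+)\ge1.$$

If $f_p>1$, then $U_p>0$ and $|\sigma_p|<120\sqrt{\ln N}\le T-40$, so (5) applies. Label each edge $\{p,q\}$ so that $f_p\ge f_q$, and put $\delta:=|\sigma_p-\sigma_q|$ and $\rho:=1-f_q/f_p$. Multiplying (5) by $f_p-1$ and summing over $p$ gives

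$$\sum_p(f_p-1)n_pU_p+\sum_{\{p,q\}}\Big[(f_p-f_q)(U_p-U_q)+(f_p+f_q-2)\frac{\delta^2}{40}\Big]\le0.\tag{6}$$

If $\rho>0$, then $z_p>0$, and so $z_p-z_q\ge\ln(f_p/f_q)\ge\rho$. It follows that $K(U_p-U_q)\ge\rho-\delta\sqrt{\ln N}$. Hence, whether or not $\rho>0$,

$$(f_p-f_q)(U_p-U_q)\ge\frac{f_p}{K}\,\rho\big(\rho-\delta\sqrt{\ln N}\big)\ge f_p\Big(\frac{\rho^2}{2K}-\frac{\delta^2}{80}\Big).$$

Also $f_p+f_q-2\ge f_p-1$. By (a), $\delta^2/40<10$ and there are at most $N^2T/2$ edges. Substituting in (6),

$$\sum_p(f_p-1)n_pU_p+\sum_{\{p,q\}}f_p\Big(\frac{\rho^2}{2K}+\frac{\delta^2}{80}\Big)\le5N^2T\le N^{13}.\tag{7}$$

Every term on the left is non-negative.

(Propagation) Consider a pulse $p$ with $f_p\ge N^{39}$. Then $U_p\ge39/40$, so (7) forces $n_p=0$. It also forces $\rho,\delta\le N^{-2}$ on every edge at $p$. Thus every neighbor of the owner of $p$ owns a pulse $q$ with

$$f_q\ge(1-N^{-2})f_p,\qquad|\sigma_q-\sigma_p|\le N^{-2}.$$

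By (b), $f_{p_0}\ge N^{40}$. Since $N^{40}(1-N^{-2})^{N}\ge N^{39}$, this step can be repeated along any simple path of $\mathcal G$ starting at the owner of $p_0$. Every agent therefore owns a pulse $q$ with $|\sigma_q|\le1$. This contradicts (d).

(Trees) Now let $\mathcal G$ be a tree and $T=50\sqrt d$. Call a step from $p$ to $q\sim p$ *admissible* if its bracket in (5) is non-negative. Consider the pulses reachable from $p_0$ by admissible steps.

A shortest admissible path repeats no pulse. By (a), its owners form a non-backtracking walk in $\mathcal G$, so it has at most $d$ steps. Along it, $U$ increases by at most $2$, so the squared increments of $\sigma$ sum to at most $80$. Every reachable pulse thus satisfies $|\sigma_p|\le\sqrt{80d}\le T-40$.

Let $p$ maximize $U$ among the reachable pulses, so that $U_p\ge1$. By maximality, no bracket in (5) is positive. Hence $n_p=0$ and all the brackets vanish. Each neighbor $q$ is then reachable, and maximality gives $U_q=U_p$ and $\sigma_q=\sigma_p$. Repeating this argument gives every agent a pulse at time $\sigma_p$, again contradicting (d). $\square$

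**Corollary 1.** *Sharp Alignment Constant -* Under Assumption 1,

$$\frac1{70}\sqrt{\frac{\ln N}{\ln\Delta}}\le C(\mathcal G)\le272000\,\sqrt{\ln N}.$$

For fixed $\Delta$, every such graph therefore has $C(\mathcal G)=\Theta(\sqrt{\log N})$. Moreover, for all $N>\Delta\ge3$, some tree with these parameters attains the lower bound up to an absolute factor.

*Proof:* The inequalities follow from Theorems 1 and 2, since $S\le2\max_i|\dot x_i-y^\ast|$. For the last claim, fill a rooted tree level by level, giving the root $\Delta$ children and every other node up to $\Delta-1$. Its diameter is at most $2\lceil\log_{\Delta-1}N\rceil\le6\log_\Delta N$. Apply the tree case of Theorem 2. $\square$

On bounded-degree graphs, arbitrary monotone actuators are thus no worse than linear ones, up to a constant factor. Rewiring such a network can also change $C(\mathcal G)$ by only a constant factor. It may still reduce $D$, or speed up alignment for particular actuators. The numerical constants are not optimized and serve only to establish these orders.

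### C. Role of the shifts and of the nonlinearity

The slow trajectories of Theorem 1 can be produced by offsets alone. With $h:=Lx(0)$, the translated trajectory $x(t)-x(0)$ solves (1) for the horizontally shifted actuators $F_i(u)=a_i(u-h_i)$. It has the same $S$ and $D$, and it starts at exact consensus.

A fixed linear network eventually aligns exponentially fast. For a fixed nonlinear network, no power of $t$ better than the one in (2) can be guaranteed.

**Proposition 1.** *Optimal Exponent -* Let Assumption 1 hold and let $k\ge3$ be odd. There are strictly increasing polynomial actuators vanishing at zero, and a solution of (1), such that $S(0)>0$ and

$$S(t)=S(0)\big(1+(k-1)t\big)^{-k/(k-1)}.$$

*Proof:* Let $L\xi=\lambda\xi$ with $\lambda>0$ and $\xi\ne0$. Take $F_i(u)=\lambda^{-k}\xi_i^{1-k}u^k$ if $\xi_i\neq0$, and $F_i(u)=u^k$ otherwise. Then $x(t)=r(t)\xi$ solves (1) when $\dot r=-r^k$. With $r(0)=1$, we get $S(t)=r(t)^k\operatorname{osc}(\xi)$, which is the stated formula. $\square$

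## V. Alignment Speed Under Shifted Sensing

The shifted-sensing system of [1] is

$$\dot x_i=-\sum_{j\in\mathcal N_i}\psi_{ij}(x_i-x_j),$$

and $S$ and $D$ are defined for it as before. The next example is the biased ring, whose one-way version is extremal in the eigenvalue bound of Dmitriev and Dynkin [13]. It shows that Theorem 2 is specific to the actuation channel.

**Proposition 2.** *Sensing Separation -* Let $0<\underline\kappa<\overline\kappa$. On the $N$-cycle, take $\psi_{i,i+1}(s)=\overline\kappa s$ and $\psi_{i,i-1}(s)=\underline\kappa s$. Some solution with $D>0$ satisfies, at some time $t>0$,

$$S(t)\ge\frac{\overline\kappa-\underline\kappa}{\overline\kappa+\underline\kappa}\cdot\frac N{20}\cdot\frac Dt.$$

*Proof:* Put $\theta=2\pi/N$, $\gamma=(\overline\kappa+\underline\kappa)(1-\cos\theta)$, and $\omega=(\overline\kappa-\underline\kappa)\sin\theta$. Then $x_j(t)=e^{-\gamma t}\cos(j\theta+\omega t)$ is a solution. The coherent configurations are the consensus states, so $0<D\le2$.

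The velocities have mean zero and mean square $(\gamma^2+\omega^2)e^{-2\gamma t}/2$. Their spread is at least twice their standard deviation. At $t=1/\gamma$, therefore,

$$\frac{tS(t)}D\ge\frac{\omega}{\sqrt2\,e\gamma}=\frac{\overline\kappa-\underline\kappa}{\overline\kappa+\underline\kappa}\cdot\frac{\cot(\pi/N)}{\sqrt2\,e}.$$

The ratio $\cot(\pi/N)/N$ increases with $N$ and exceeds $\sqrt2\,e/20$ at $N=3$. $\square$

These maps satisfy the uniform sensitivity assumption of [1], and their slope ratio can be arbitrarily close to one.

## VI. Conclusion

For monotone actuators that admit a coherent motion, the alignment theorem of [1] holds with the rate $\sqrt{\log N}\,D/t$, without any bound on the actuator slopes. No connected bounded-degree graph allows a better order. For larger degrees, the best achievable factor is of order $\sqrt{\log_\Delta N}$, and balanced trees achieve it. A fixed asymmetry in the sensing channel can instead cost a factor of order $N$. Determining $C(\mathcal G)$ for each individual graph of large degree remains open.

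## Appendix A: Proof of Lemma 2

For a nonempty proper subset $\Omega\subset\mathcal V$, let $G_\Omega$ be the inverse of the principal submatrix of $L$ indexed by $\Omega$, extended by zero. It is symmetric, and it is entrywise non-negative by the maximum principle. The equation $(LG_\Omega)_{jj}=1$ gives $G_\Omega(j,j)\ge1/\Delta$ for $j\in\Omega$.

Fix a node $o$ and set $\Omega_1=\{o\}$. For $k=1,\dots,N-1$, define

$$g^k:=G_{\Omega_k}(\cdot,o),\qquad R_k:=g^k_o,\qquad\mu_k:=\max_{j\notin\Omega_k}\sum_{i\in\mathcal N_j}g_i^k.$$

Obtain $\Omega_{k+1}$ by adding a node $j_k$ that attains this maximum. Since $\mathbf 1_N^\top Lg^k=0$, the sums being maximized add up to $1$. Hence $0<\mu_k\le1$.

Let $k\le N-2$. The vector $g^{k+1}-g^k$ vanishes outside $\Omega_{k+1}$. Its Laplacian is zero on $\Omega_k$ and equals $\mu_k$ at $j_k$. It is therefore $\mu_kG_{\Omega_{k+1}}(\cdot,j_k)$. Evaluating it at $o$ and at $j_k$, and using symmetry, gives

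$$R_{k+1}-R_k=\mu_k\,g^{k+1}_{j_k}=\mu_k^2\,G_{\Omega_{k+1}}(j_k,j_k)\ge\mu_k^2/\Delta.$$

Let $\Lambda:=\max_kR_k/\mu_k$. Since $R_1=\mu_1\ge1/\Delta$, we have $\Lambda\ge1$ and $\mu_k\ge1/(\Delta\Lambda)$ for every $k$. Consequently,

$$\Lambda\ge R_{N-1}\ge\frac1\Delta+\frac{N-2}{\Delta^3\Lambda^2}\ge\frac{N}{\Delta^3\Lambda^2},$$

so $\Lambda\ge N^{1/3}/\Delta$.

Take $k$ attaining $\Lambda$ and put $g:=g^k/\mu_k$. Then $g_o=\Lambda$, $W\subset\Omega_k$, and $Lg\ge0$ on $\Omega_k$. A node with a neighbor outside $\Omega_k$ has $g_i\le1$, by the definition of $\mu_k$. Thus every neighbor $j$ of a node $i\in W$ lies in $\Omega_k$, and $(Lg)_j\ge0$ gives $\Delta g_j\ge g_i$. $\square$

## Appendix B: Proof of Lemma 3

(Normalization) Put $\kappa:=200T$. Choose a coherent configuration $x^\ast$, a positive number $D'\ge\operatorname{osc}(x(0)-x^\ast)$, and a sign such that

$$w(t):=\pm\big(x(t)-x^\ast-y^\ast t\mathbf 1_N\big)/D'$$

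satisfies $\dot w_i(\bar t)>4\kappa/\bar t$ for some $i$ and some $\bar t>0$. For $s,h\ge0$, define

$$\phi(s,h):=\max_i\big[w_i(s+h)-w_i(s)\big].$$

Lemma 1, applied to $x$ and the coherent motion, gives $\phi\le1$. Applied to $x$ and its time shift, it shows that $\phi$ is non-increasing in $s$.

(First crossing of a barrier) Let $\Phi(\theta):=4\theta-\theta^2$ on $[0,2]$, and $\Phi(\theta):=4$ for $\theta\ge2$. For small $h>0$ we have $\phi(\bar t,h)>\Phi(\kappa h/\bar t)$. Hence, for some $\varepsilon>0$, the set

$$\big\{(s,h):0<s\le\bar t,\ h\ge0,\ \phi(s,h)\ge\varepsilon+\Phi(\kappa h/s)\big\}$$

is nonempty. On this set, $\kappa h/s<1/3$ because $\Phi(1/3)>1$. Also $\phi(0,h)\ge\varepsilon$, which keeps $h$, and therefore $s$, away from zero. The set is thus compact. Choose a point $(s_0,h_0)$ in it with the smallest $s$.

Set

$$\theta_0:=\frac{\kappa h_0}{s_0},\qquad s_1:=\frac{s_0}{1+\theta_0/1600},\qquad\theta_1:=\frac{\kappa h_0}{s_1}<1.$$

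By the minimality of $s_0$ and the monotonicity of $\phi$, every $s\in[s_1,s_0]$ and $h\ge0$ satisfy

$$\phi(s,h)\le\varepsilon+\Phi(\kappa h/s_1),\qquad\phi(s,h_0)\ge\varepsilon+\Phi(\theta_0).\tag{8}$$

(Rescaling) Put $\tau:=h_0/20$, $A:=\theta_1^2/400$, and $b:=\theta_1\Phi'(\theta_1)/20$. For $|z|\le20$,

$$\Phi\big(\kappa(h_0+\tau z)/s_1\big)=\Phi(\theta_1)+bz-Az^2.\tag{9}$$

Since $\Phi'\le4$, we also have

$$\Phi(\theta_1)-\Phi(\theta_0)\le\theta_0^2/400\le A.\tag{10}$$

Moreover, $(s_0-s_1)/\tau=\kappa s_1/(80s_0)\ge2T$. With $s_\ast:=s_1+\tau T$, it follows that $s_\ast+\tau s\in[s_1,s_0]$ for $|s|\le T$. Define

$$\alpha_i(s):=\frac{w_i(s_\ast+\tau s)-bs}{A},\qquad\beta_i(t):=\frac{w_i(s_\ast+h_0+\tau t)-bt-\varepsilon-\Phi(\theta_1)}{A}.$$

The first inequality in (8), together with (9), gives (P1). The second, together with (10), gives (P2).

For (P3), suppose $\dot\alpha_i(s)=\dot\beta_i(t)=\lambda$. At the two corresponding original times, agent $i$ has the same velocity $y^\ast\pm D'(A\lambda+b)/\tau$. A non-decreasing function takes at most countably many values more than once. Outside a countable set of $\lambda$, the inputs $-(Lx)_i$ at these two times therefore coincide. Since $L\mathbf 1_N=0$, this gives (P3). $\square$

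## Appendix C: Proof of Lemma 4

(Contacts) Call $r\in[-T+15,T-15]$ a *contact* of agent $i$ if

$$\beta_i(r')-\alpha_i(r)\ge-4\quad\text{for some }r'\text{ with }|r'-r|\le2.$$

Let $r$ and $\hat r$ be contacts of $i$ with $|r-\hat r|\le18$. Adding their defining inequalities and applying (P1) to the crossed pairs gives

$$-8\le[\beta_i(r')-\alpha_i(\hat r)]+[\beta_i(\hat r')-\alpha_i(r)]\le-2\big[(|r-\hat r|-2)^+\big]^2.$$

Hence any two contacts of one agent satisfy

$$|r-\hat r|\le4\quad\text{or}\quad|r-\hat r|>18.\tag{11}$$

(The graph) For each agent $i$, choose a maximal set of contacts with pairwise distances greater than $4$. Each chosen contact $r_p$ defines a pulse $p$ owned by $i$. Every contact of $i$ lies within $4$ of a chosen one. By (11), the chosen contacts are more than $18$ apart, so there are at most $T$ of them.

Declare $p\sim q$ when their owners are neighbors and $|r_p-r_q|\le9$. The separation of the chosen contacts implies that the neighbors of a pulse have distinct owners.

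(Heights and times) Let $p$ be owned by $i$, write $r=r_p$, and let $J_p:=[r-15,r+15]$. For $\lambda\in[0,1]$, let $s_p(\lambda)$ minimize $\alpha_i(s)-\lambda s$ on $J_p$, and let $t_p(\lambda)$ maximize $\beta_i(t)-\lambda t$ on $J_p$. Any such selections are monotone in $\lambda$, with $s_p$ non-decreasing. Comparing $s_p$ with $r$ and $t_p$ with $r'$, and using (P1), gives

$$(r'-s_p)^2\le\alpha_i(s_p)-\beta_i(r')\le4+\lambda(s_p-r)\le6+|s_p-r'|,$$

$$(t_p-r)^2\le\alpha_i(r)-\beta_i(t_p)\le4+\lambda(r'-t_p)\le6+|t_p-r|.$$

Thus $|s_p-r_p|\le5$ and $|t_p-r_p|\le3$. Both extrema are interior, so

$$\dot\alpha_i(s_p(\lambda))=\dot\beta_i(t_p(\lambda))=\lambda.\tag{12}$$

For any agent $j$, define

$$U_{p,j}:=2+\int_0^1\big[\beta_j(t_p)-\alpha_j(s_p)-\lambda(t_p-s_p)\big]\,\mathrm d\lambda.$$

Set $U_p:=U_{p,i}$ and $\bar s_p:=\int_0^1s_p\,\mathrm d\lambda$. By (P1), the integrand defining $U_p$ is at most $1/4$, so $U_p\le3$.

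By (P2), some agent $i$ has $\beta_i(0)-\alpha_i(0)\ge-1$. It owns a pulse $p_0$ with $|r_{p_0}|\le4$. Since $0\in J_{p_0}$, comparison with $s=t=0$ gives $U_{p_0}\ge1$. Define $\sigma_p:=\bar s_p-\bar s_{p_0}$. Adjacent pulses satisfy $|\sigma_p-\sigma_q|\le5+9+5=19$. This proves (a) and (b).

Since $|\bar s_{p_0}|\le9$, the condition $|\sigma_p|\le T-40$ implies

$$|\bar s_p|\le T-31,\qquad|s_p(\lambda)|\le T-21.\tag{13}$$

Fix such a pulse $p$, owned by $i$, for the rest of the proof.

(A neighbor with an adjacent pulse) Suppose $j\in\mathcal N_i$ owns a pulse $q\sim p$. We claim that

$$U_{p,j}\le U_q-(\sigma_p-\sigma_q)^2/40.\tag{14}$$

Both $s_p$ and $t_p$ lie in $J_q$. Define $Q(\xi):=\max_{s\in J_q}[\xi s-\alpha_j(s)]$ and

$$e(\lambda):=\alpha_j(s_p(\lambda))-\lambda s_p(\lambda)+Q(\lambda).$$

The optimality of $t_q$ gives $U_q-U_{p,j}\ge\int_0^1e\,\mathrm d\lambda$. The function $Q$ is convex, and $s_q(\xi)$ is a subgradient at $\xi$. For any $\lambda'\in[0,1]$ and $s\in J_q$ we have $\alpha_j(s)\ge\lambda's-Q(\lambda')$, and therefore

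$$e(\lambda)\ge\int_\lambda^{\lambda'}\big[s_p(\lambda)-s_q(\xi)\big]\,\mathrm d\xi.\tag{15}$$

Suppose first that $\sigma_p\ge\sigma_q$. Since $s_q$ is non-decreasing, maximizing (15) over $\lambda'\ge\lambda$ gives

$$e(\lambda)\ge\int_\lambda^1\big(s_p(\lambda)-s_q(\xi)\big)^+\,\mathrm d\xi.$$

For $u\in\mathbb R$, let $E_u:=\{\lambda:s_q(\lambda)<u<s_p(\lambda)\}$, and let $|E_u|$ be its measure. Any pair $\lambda<\xi$ in $E_u$ satisfies $s_q(\xi)<u<s_p(\lambda)$. Also, $E_u$ is empty for $u$ outside an interval of length $19$, and $\int|E_u|\,\mathrm du\ge\sigma_p-\sigma_q$. Fubini's theorem and the Cauchy–Schwarz inequality now give

$$\int_0^1e\,\mathrm d\lambda\ge\frac12\int|E_u|^2\,\mathrm du\ge\frac{(\sigma_p-\sigma_q)^2}{38}.$$

If $\sigma_p<\sigma_q$, maximizing (15) over $\lambda'\le\lambda$ gives $e(\lambda)\ge\int_0^\lambda(s_q(\xi)-s_p(\lambda))^+\,\mathrm d\xi$. The same calculation then applies with $E_u:=\{\lambda:s_p(\lambda)<u<s_q(\lambda)\}$. This proves (14).

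(A neighbor without an adjacent pulse) Suppose $j\in\mathcal N_i$ owns no pulse adjacent to $p$. Then no $s_p(\lambda)$ is a contact of $j$, since otherwise $j$ would have a chosen contact within $9$ of $r_p$. Put $z=t_p-s_p$, so that $|z|\le8$.

If $|z|\le2$, then (13) and the definition of a contact give $\beta_j(t_p)-\alpha_j(s_p)<-4$. The integrand defining $U_{p,j}$ is then below $-2$. If $|z|>2$, then (P1) bounds that integrand by $-z^2+|z|\le-2$. Hence

$$U_{p,j}\le0.\tag{16}$$

(Properties (c) and (d)) By (12) and (P3), $(L\beta(t_p))_i=(L\alpha(s_p))_i$ for almost every $\lambda$. Integrating over $\lambda$ gives

$$\sum_{j\in\mathcal N_i}(U_{p,j}-U_p)=0.$$

Substituting (14) and (16) proves (c).

Finally, by (13) and (P2), the time $r:=\bar s_p-11$ is a contact of some agent. If that agent owned a pulse $q$ with $|\sigma_q-\sigma_p|\le1$, then $|r_q-\bar s_p|\le6$, and so $5\le r_q-r\le17$. This contradicts (11) and proves (d). $\square$
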